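# Reward Shaping and Sharp Converse Bounds for Reward-based Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reward-based mean absolute deviation (RMAD) and the reward-based conditional value at risk (RCVaR) bound the corresponding risks of the return. No converse is possible, because they also penalize harmless oscillations of the reward. Potential-based shaping changes these oscillations and leaves the return untouched, so we ask how much of the gap it can remove. We prove that, for every stationary policy in every $n$-step task, the best state potential brings the RMAD within a factor $\sqrt{e(n+1)}$ of the mean absolute deviation of the normalized return. No mixing assumption is needed. The optimal factor is asymptotically $\sqrt{\pi n/2}$, whereas the value function, which is the usual potential, can lose a factor $n/2$. We also find the sharp constant for the RCVaR, the sharp rate in discounted problems, and the order of the gap for every law-invariant coherent measure that is Lipschitz in $L^1$. Finally, we characterize which of these measures lose the gap entirely when potentials may depend on the history.

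**Key-words:** risk-averse reinforcement learning; reward-based measure; reward shaping; mean absolute deviation; CVaR; Riesz product

## 1. Introduction

A reinforcement learning agent collects a stream of rewards, and its risk can be measured on two different random variables. A *return-based* measure looks at the discounted sum of the rewards. A *reward-based* measure looks at a single reward drawn from the occupancy measure. Measures of the second kind can be optimized without augmenting the state space (Bisi et al., 2020; Zhang et al., 2021).

Bonetti (2022) and Bonetti et al. (2023) introduced two coherent reward-based objectives, the Mean-RMAD and the RCVaR. They proved that these bound their return-based versions and can therefore serve as proxies for them. The bound goes in one direction only. A deterministic policy in a deterministic environment has no return risk, yet its reward-based risk can be large.

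The two kinds of measure also have different symmetries. Potential-based shaping (Ng et al., 1999) moves reward between time steps without changing the return. Every potential thus gives its own reward-based bound on the same return risk. This work answers the question: **how good is the best of these bounds?**

The answer is that it has a converse. In an $n$-step task it overestimates the return risk by a factor of order at most $\sqrt n$. In a discounted task with small return risk $r$, it is of order at most $r\sqrt{\log_{1/\gamma}(1/r)}$. Both rates are attained, and for the Mean-RMAD and the RCVaR we determine the constants. The main tool is a complex-valued Markov chain built from the dual of the shaping problem.

Section 2 fixes the notation, and Section 3 defines the shaped measures and motivates them with an example. Section 4 treats the Mean-RMAD, and Section 5 treats the RCVaR and general measures. Section 6 considers history-dependent potentials, and Section 7 discusses earlier work. The proofs are in Appendix A.

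## 2. Preliminaries

**Markov Decision Processes.** An *instance* is an MDP with measurable state and action spaces, a discount factor $\gamma\in(0,1)$ and a fixed starting state $s_0$, together with a stationary, possibly randomized, policy. A random start is covered by prepending one state, which multiplies the return by $\gamma$.

We write $x=(s,a,s')$ for a transition and $x_t=(s_t,a_t,s_{t+1})$. The reward satisfies $|R(x)|\le1$. The normalized return and its mean are

$$\bar G:=(1-\gamma)\sum_{t\ge0}\gamma^tR(x_t),\qquad \bar J:=\mathbb E[\bar G].$$

Let $T$ be independent of the trajectory $\tau$, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. The law $d$ of $x_T$ is the occupancy measure of the transitions. A function of $x$, such as $R$, is regarded as a random variable under $d$.

Let $V$ be the value function and $\delta(x):=R(x)+\gamma V(s')-V(s)$ the temporal-difference error. The Bellman equation and telescoping give

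$$\mathbb E[\delta(x)\mid s]=0,\qquad \bar G-\bar J=(1-\gamma)\sum_{t\ge0}\gamma^t\delta(x_t).\tag{1}$$

We measure the randomness left after time $n$ by

$$\varepsilon_n:=(1-\gamma)\sum_{t\ge n}\gamma^t\,\mathbb E|\delta(x_t)|.$$

An instance is *$n$-step* if $s_n$ is almost surely an absorbing state with constant reward. In that case $\varepsilon_n=0$.

**Risk-Measures.** For an integrable $Z$, let $\mathrm{MAD}(Z):=\mathbb E|Z-\mathbb EZ|$ and $\mathrm{MMAD}^\lambda(Z):=\mathbb EZ-\lambda\,\mathrm{MAD}(Z)$. For $\alpha\in(0,1)$, let $\mathrm{CVaR}^\alpha(Z):=\max_\rho\{\rho-\frac1\alpha\mathbb E(Z-\rho)_-\}$. We also set

$$\ell_Z(\alpha):=\alpha\big(\mathbb EZ-\mathrm{CVaR}^\alpha(Z)\big),\qquad \ell_Z(\alpha,\rho):=\alpha\,\mathbb E(Z-\rho)_++(1-\alpha)\,\mathbb E(Z-\rho)_-.$$

The primal and dual formulas for the CVaR (Shapiro et al., 2021, Ch. 6) read

$$\ell_Z(\alpha)=\min_\rho\ell_Z(\alpha,\rho)=\max\big\{\mathbb E[h\,(\mathbb EZ-Z)]:\ 0\le h\le1,\ \mathbb Eh=\alpha\big\}.\tag{2}$$

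Here $h$ may be any random variable defined jointly with $Z$, and some function of $Z$ attains the maximum. The map $\alpha\mapsto\ell_Z(\alpha)$ is concave, vanishes at $0$ and $1$, and has maximum $\mathrm{MAD}(Z)/2$. Hence

$$\min\{\alpha,1-\alpha\}\,\mathrm{MAD}(Z)\le2\ell_Z(\alpha)\le\mathrm{MAD}(Z).\tag{3}$$

Throughout, $N$ is a standard Gaussian variable. The quantity $I(\alpha):=\ell_N(\alpha)$ equals the density of $N$ at its $\alpha$-quantile.

**Definition 2.1** (Regular Risk-Measure). *A risk-measure $\eta(Z)=\mathbb EZ-D(Z)$ is* regular *if there is a family $\mathcal N$ of nonnegative measures on $(0,1)$ such that*

$$D(Z)=\sup_{\nu\in\mathcal N}\int\ell_Z(\alpha)\,\nu(d\alpha),\qquad \Lambda:=\tfrac12\sup_{\nu\in\mathcal N}\nu\big((0,1)\big)\in(0,\infty).$$

We call $D(Z)$ the *risk* of $Z$. The two main examples are:

- $\mathrm{CVaR}^\alpha$, for which $\mathcal N$ consists of one point mass of weight $1/\alpha$ at $\alpha$, and $\Lambda=1/(2\alpha)$;
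- $\mathrm{MMAD}^\lambda$, for which $\mathcal N$ consists of all point masses of weight $2\lambda$, and $\Lambda=\lambda$.

By Kusuoka (2001), a law-invariant coherent measure that is Lipschitz in $L^1$ is an infimum of mixtures of CVaRs. Evaluating it on variables equal to $\pm1$ with probability $p$ each, and to $0$ otherwise, shows that $\Lambda<\infty$. So every such measure other than the mean is regular.

## 3. Shaped Reward-based Risk Measures

### 3.1. Shaped RMAD and Shaped RCVaR

**Definition 3.1** (Shaped Risk). *A* potential *is a bounded measurable function $\Phi$ of the state with $\Phi(s_0)=0$. The shaped reward is $R^\Phi(x):=R(x)+\gamma\Phi(s')-\Phi(s)$. The* shaped risk *and the* shaped RMAD *are*

$$D^\star:=\inf_\Phi D(R^\Phi),\qquad \omega^\star:=\inf_\Phi\mathrm{MAD}(R^\Phi).$$

Both problems are convex. For the RMAD and the RCVaR in a finite MDP they are linear programs. The bound of Bonetti (2022, Proposition 3.1) applies to every shaped reward.

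**Proposition 3.1.** *For every instance and potential, $\mathbb E_d[R^\Phi]=\bar J$. For every regular measure,*

$$D(\bar G)\le D^\star\le\Lambda\,\omega^\star.$$

Our sharpest results concern a property that the Mean-MAD and the CVaR share. In (2), each level $\alpha$ chooses its own threshold $\rho$. Forcing a common threshold gives

$$D^+(Z):=\inf_\rho\sup_{\nu\in\mathcal N}\int\ell_Z(\alpha,\rho)\,\nu(d\alpha).$$

By (2), and by taking $\rho=\mathbb EZ$, we have

$$D(Z)\le D^+(Z)\le\Lambda\,\mathrm{MAD}(Z).\tag{4}$$

**Definition 3.2** (Single-Threshold Measure). *A regular measure is* single-threshold *if $D=D^+$.*

Both sides are Lipschitz in $L^1$, so it is enough to check bounded variables. The CVaR is single-threshold by (2), and the Mean-MAD by (4). An average of two CVaRs at different levels is not, as $Z=N$ shows.

| Measure | No shaping | Best state potential | Best history potential |
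|---|---|---|---|
| Mean-RMAD | $\infty$ | $\sim\sqrt{\pi n/2}$ | $1$ |
| RCVaR at level $\alpha$ | $\infty$ | $\sim\sqrt n/(2I(\alpha))$ | $1$ |
| Any single-threshold measure | $\infty$ | $\sim\Lambda\sqrt n/D(N)$ | $1$ |
| Any other regular measure | $\infty$ | $\Theta(\sqrt n)$ | $>1$ for large $n$ |

Table 1: Worst-case ratio of reward-based risk to return risk over $n$-step instances (Theorems 5.2 and 6.1).

### 3.2. The Importance of Shaping: a Motivating Example

**The Payday Example.** Let $\gamma=0.9$. In state $s_0$, the *steady* policy earns $0.3$ and stays. The *payday* policy earns $1$, moves to a second state, earns $0$ and returns. Their normalized returns are $0.3$ and $1/(1+\gamma)\approx0.526$, both with certainty.

The payday policy has Mean-RMAD about $0.277$ for $\lambda=1/2$, and RCVaR equal to $0$ for $\alpha\le0.47$. Both coherent objectives therefore prefer the policy whose return is surely lower. Now give the second state the potential $-1/(1+\gamma)$. The payday reward becomes constant, the steady reward is unchanged, and the ranking agrees with the return.

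The potential used here is the value function of the payday policy, up to a constant. That choice does not work in general.

**Proposition 3.2** (Failure of the Value Function). *For every $n\ge1$ there is an $n$-step instance in which $\Phi=V-V(s_0)$ gives $\mathrm{MAD}(R^\Phi)\ge\frac n2\,\mathrm{MAD}(\bar G)>0$.*

The choice of measure matters too. Suppose that the states are deterministic and the only nonzero reward is a fair $\pm1$ at time $n$. The return has variance $((1-\gamma)\gamma^n)^2$, while every shaped reward has variance at least $(1-\gamma)\gamma^n$. For the reward-volatility of Bisi et al. (2020), the gap thus stays exponential in $n$.

## 4. A Converse for the Mean-RMAD

### 4.1. A Complex Change of Measure

Since the natural potential fails, we argue by duality. If no potential makes the RMAD small, a bounded function of the transitions certifies it. We turn this certificate into a bounded function of the whole trajectory that is correlated with the return.

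**Lemma 4.1** (Complex Change of Measure). *For every instance there is a measurable $f(x)\in[-1,1]$ with the following property. Let $g(s):=\mathbb E[f(x)\mid s]$ and $c:=\mathbb E_d[f]$. For $\theta\in\mathbb R$ and $n\ge0$, define*

$$L_n:=\prod_{t<n}\frac{1+i\theta f(x_t)}{1+i\theta g(s_t)}.$$

*Then $\mathbb E[L_n]=1$, $|L_n|\le(1+\theta^2)^{n/2}$, and*

$$\Big|(1+i\theta c)\,\mathbb E\big[L_n(\bar G-\bar J)\big]-i\theta\,\omega^\star\Big|\le|\theta|\,(1+\theta^2)^{(n+1)/2}\,\varepsilon_n.$$

The imaginary unit is what produces the square root. A real perturbation of size $\theta$ can multiply the likelihood ratio by $1+\Theta(\theta)$ at each step, while an imaginary one multiplies its modulus by at most $\sqrt{1+\theta^2}$. We can therefore take $\theta$ of order $1/\sqrt n$ instead of $1/n$.

### 4.2. The Converse Bound

**Theorem 4.1** (RMAD Converse Bound). *For every instance and every $n\ge0$,*

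$$\mathrm{MAD}(\bar G)\le\omega^\star\le\sqrt{e(n+1)}\;\mathrm{MAD}(\bar G)+\sqrt e\,\varepsilon_n,\qquad \varepsilon_n\le\frac{\gamma^n}{\sqrt{1-\gamma}}.$$

Choosing $n$ gives the dependence on the discount factor.

**Corollary 4.1** (Discounted Converse Bound). *If $\mathrm{MAD}(\bar G)\le r$ with $0<r\le1$, then*

$$\omega^\star\le4\,r\sqrt{\frac{\log(e/r)}{1-\gamma}}.$$

*If $\gamma\ge\frac12$ and $r\le1-\gamma$, some instance with $\mathrm{MAD}(\bar G)\le r$ satisfies the reverse inequality with $\frac1{16}$ in place of $4$.*

The theorem can also be stated without discounting.

**Corollary 4.2** (Sums along a Markov Chain). *Let $X_0,\dots,X_n$ be any Markov chain, possibly inhomogeneous, with $X_0$ constant. Let $S=\sum_{t<n}r_t(X_t,X_{t+1})$ have bounded terms and mean zero. Then*

$$\inf_{\phi}\sum_{t<n}\mathbb E\big|r_t(X_t,X_{t+1})+\phi_{t+1}(X_{t+1})-\phi_t(X_t)\big|\le\sqrt{e(n+1)}\;\mathbb E|S|,$$

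*where the infimum is over bounded measurable $\phi_t$ with $\phi_0=\phi_n=0$.*

### 4.3. A Guarantee for Policy Optimization

For a fixed potential, maximizing $\mathrm{MMAD}^\lambda(R^\Phi)$ is a Mean-RMAD problem on the original state space. Optimizing the potential as well gives a guarantee on the return. The Payday Example shows that this guarantee is false without shaping.

**Corollary 4.3** (Return Guarantee). *Let $\Pi$ be a class of stationary policies. Suppose that $(\hat\pi,\hat\Phi)$ maximizes $\mathrm{MMAD}^\lambda(R^\Phi)$ over $\Pi$ and all potentials, up to an error $\zeta$. Then, for every $n\ge0$,*

$$\mathrm{MMAD}^\lambda(\bar G_{\hat\pi})\ge\sup_{\pi\in\Pi}\mathrm{MMAD}^{\lambda\sqrt{e(n+1)}}(\bar G_\pi)-\frac{\lambda\sqrt e\,\gamma^n}{\sqrt{1-\gamma}}-\zeta.$$

## 5. A Converse for the RCVaR and Sharp Constants

### 5.1. Gaussian Comparison

For the RCVaR on $n$-step instances, Theorem 4.1 and (3) give the factor $\sqrt{e(n+1)}/\min\{\alpha,1-\alpha\}$. Using Lemma 4.1 at several values of $\theta$ gives more. At every fixed level, the return is asymptotically at least as risky as a Gaussian variable with standard deviation $\omega^\star/\sqrt n$.

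**Theorem 5.1** (Gaussian Comparison). *For all $\alpha,\kappa\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for every instance and every $n\ge1$,*

$$(1-\kappa)\,I(\alpha)\,\omega^\star\le(\sqrt n+C)\,\ell_{\bar G}(\alpha)+C\varepsilon_n.$$

The return itself need not be close to Gaussian.

### 5.2. The Sharp Gap

Fix $\gamma$ and a regular measure. Let $K_n$ be the smallest constant such that $D^\star\le K_nD(\bar G)$ in all $n$-step instances. Let $\Psi(r)$ be the supremum of $D^\star$ over all instances with $D(\bar G)\le r$.

**Theorem 5.2** (Sharp Shaping Gap). *All limit points of*

$$\frac{K_n}{\sqrt n}\quad(n\to\infty)\qquad\text{and}\qquad\frac{\Psi(r)}{r\sqrt{\log_{1/\gamma}(1/r)}}\quad(r\to0)$$

*lie in $\big[\Lambda/D^+(N),\ \Lambda/D(N)\big]$. For a single-threshold measure, both ratios therefore converge to $\Lambda/D(N)$. This limit is $\sqrt{\pi/2}$ for the Mean-RMAD and $1/(2I(\alpha))$ for the RCVaR.*

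At $\alpha=0.05$ the RCVaR constant is about $4.85$, against about $33$ from Theorem 4.1. By (4), the left endpoint of the interval is always at least $\sqrt{\pi/2}$. In this asymptotic sense, no regular measure is a more faithful proxy for its return-based version than the Mean-RMAD.

## 6. History-Dependent Potentials

The loss of $\sqrt n$ arises because the state forgets past rewards. A *history potential* is a uniformly bounded sequence of measurable functions $\Phi_t(s_0,a_0,\dots,s_t)$ with $\Phi_0=0$. Put $\tilde R_t:=R(x_t)+\gamma\Phi_{t+1}-\Phi_t$, and let $D^{\mathrm{hist}}$ be the infimum of $D(\tilde R_T)$ over all history potentials.

**Theorem 6.1** (Exactness with Memory). *For every regular measure and every instance,*

$$D(\bar G)\le D^{\mathrm{hist}}\le D^+(\bar G).$$

*For each fixed $\gamma$, the equality $D^{\mathrm{hist}}=D(\bar G)$ holds in all instances if and only if the measure is single-threshold.*

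With memory, the Mean-RMAD and the RCVaR thus recover the return risk exactly. An average of two RCVaRs at different levels does not always do so.

## 7. Related work

The one-sided bounds are due to Bisi et al. (2020) for the volatility, and to Bonetti (2022) and Bonetti et al. (2023) for the RMAD and the RCVaR. We know of no earlier converse for the latter two. Ng et al. (1999) introduced potential-based shaping for the expected return. Vadori et al. (2020) also discard harmless variability, by applying a risk measure to the martingale part of the cumulative reward. Their construction defines a new objective, whereas shaping preserves the return.

For the variance, the terms of (1) are orthogonal, which gives an exact formula (Sobel, 1982). Dolgopyat and Sarig (2021) estimate the variance of additive functionals modulo gradients, our shaping terms, for uniformly elliptic chains.

In $L^1$, lower bounds with a $\sqrt n$ loss for sums of independent variables go back to Hornich (1941), and Mattner (2003) found optimal constants for sample means. For martingales, Mattner and Rösler (2011) found the optimal bound, which loses a factor $n$. Proposition 3.2 is an instance of that phenomenon. Corollary 4.2 shows that, modulo shaping, every Markov chain has the order of the independent case.

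Products of the form $\prod(1+i\theta f_t)$ appear in Salem and Zygmund (1947) and in the martingale central limit theorem of McLeish (1974), whose expansion we use for Theorem 5.1. Our addition is to build such a product from the dual of the shaping problem and to normalize it into a Markov kernel with a known occupancy measure.

The upper bound in Theorem 6.1 adapts the state augmentation of Bäuerle and Ott (2011), and is close to the CVaR reward redistribution of Muni et al. (2026). The contribution of that theorem is the characterization.

## 8. Conclusions

After optimal shaping, a regular reward-based measure bounds the return risk from both sides. The worst-case loss is of order $\sqrt n$, with exact constants for single-threshold measures. These are also precisely the regular measures for which memory removes the loss.

Three questions remain open. For measures that are not single-threshold, Theorem 5.2 only brackets the constant. The lower bound of Corollary 4.1 covers $r\le1-\gamma$ and not larger risks. Finally, Corollary 4.3 concerns an approximate joint maximizer over policies and potentials, and we do not give an efficient method for finding one.

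## A. Proofs

We write $X:=\bar G-\bar J$ and $m:=\mathrm{MAD}(\bar G)=\mathbb E|X|$.

### A.1. Proof of Proposition 3.1

The shaping terms telescope and $\Phi(s_0)=0$, so $\mathbb E[R^\Phi(x_T)\mid\tau]=\bar G$. In particular $\mathbb E_d[R^\Phi]=\bar J$. If $h$ is a function of $\tau$ attaining the maximum in (2) for $\bar G$, then

$$\ell_{\bar G}(\alpha)=\mathbb E\big[h\,(\bar J-R^\Phi(x_T))\big]\le\ell_{R^\Phi}(\alpha).$$

Integrating in $\alpha$ and taking the supremum over $\mathcal N$ gives $D(\bar G)\le D(R^\Phi)$. The bound $D^\star\le\Lambda\omega^\star$ follows from (3). ■

### A.2. Proof of Proposition 3.2 (Failure of the Value Function)

The process tosses up to $n$ fair coins and stops at the first failure. The $n$-th consecutive success pays $1$, and all other rewards are $0$.

Let $M_t$ be the conditional mean of $\bar G$ given the first $t$ transitions. For $t<n$, $M_{t+1}$ equals $2M_t$ or $0$. By (1),

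$$(1-\gamma)\gamma^t|\delta(x_t)|=|M_{t+1}-M_t|=M_t,$$

which has mean $\bar J$. For $\Phi=V-V(s_0)$ we have $R^\Phi=\bar J+\delta$, so $\mathrm{MAD}(R^\Phi)=n\bar J$. Since $\bar G$ is nonnegative and not constant, $0<m\le2\bar J$. ■

### A.3. Proof of Lemma 4.1 (Complex Change of Measure)

**The certificate.** The shaping terms $\gamma\Phi(s')-\Phi(s)$ form a linear subspace of $L^1(d)$, and $\omega^\star$ is the distance of $R-\bar J$ from it. By the Hahn–Banach theorem there is $f$ with $|f|\le1$ that annihilates this subspace and satisfies $\mathbb E_d[f(R-\bar J)]=\omega^\star$. The function $\delta$ differs from $R-\bar J$ by the shaping term of $V-V(s_0)$. Hence

$$\mathbb E_d[f\delta]=\omega^\star.\tag{5}$$

Let $\psi$ be a bounded complex function of the state. The real and imaginary parts of $\psi-\psi(s_0)$ are potentials, and both $1$ and $f$ annihilate their shaping terms. Therefore

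$$\mathbb E_d\big[(1+i\theta f(x))(\psi(s)-\gamma\psi(s'))\big]=(1+i\theta c)(1-\gamma)\psi(s_0).\tag{6}$$

**The complex kernel.** Put $k(x):=(1+i\theta f(x))/(1+i\theta g(s))$ and $\beta:=\sqrt{1+\theta^2}$. The denominator has modulus at least $1$, so $|k|\le\beta$. Also $\mathbb E[k(x)\mid s]=1$. Thus $(L_n)$ is a martingale with mean $1$, and $|L_n|\le\beta^n$.

Define

$$(\mathcal K\psi)(s):=\mathbb E[k(x)\psi(s')\mid s],\qquad w(s):=\mathbb E[k(x)\delta(x)\mid s]=\frac{i\theta\,\mathbb E[f\delta\mid s]}{1+i\theta g(s)},$$

where the last equality uses (1). Conditioning on $s$ shows that the left side of (6) equals $\mathbb E_d[(1+i\theta g)(\psi-\gamma\mathcal K\psi)]$.

Take $\psi=\sum_{t<n}\gamma^t\mathcal K^tw$, for which $\psi-\gamma\mathcal K\psi=w-\gamma^n\mathcal K^nw$. By (5), equation (6) becomes

$$i\theta\,\omega^\star-\gamma^n\,\mathbb E_d\big[(1+i\theta g)\,\mathcal K^nw\big]=(1+i\theta c)(1-\gamma)\sum_{t<n}\gamma^t(\mathcal K^tw)(s_0).\tag{7}$$

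**The right side of (7).** For $t<n$, the Markov and martingale properties give

$$(\mathcal K^tw)(s_0)=\mathbb E[L_{t+1}\delta(x_t)]=\mathbb E[L_n\delta(x_t)].$$

For $t\ge n$ we have $\mathbb E[L_n\delta(x_t)]=0$. By (1), the right side of (7) equals $(1+i\theta c)\,\mathbb E[L_nX]$.

**The remainder.** We have $|1+i\theta g|\le\beta$, $|k|\le\beta$ and $|w(s)|\le|\theta|\,\mathbb E[|\delta|\mid s]$. Hence the second term on the left of (7) has modulus at most

$$|\theta|\,\beta^{n+1}\gamma^n\,\mathbb E|\delta(x_{T+n})|=|\theta|\,\beta^{n+1}\varepsilon_n.$$

■

### A.4. Proof of Theorem 4.1 (RMAD Converse Bound)

The lower bound is Proposition 3.1. For the upper bound, take $\theta=(n+1)^{-1/2}$ in Lemma 4.1, so that $(1+\theta^2)^{(n+1)/2}\le\sqrt e$. Since $|c|\le1$, we have $|(1+i\theta c)L_n|\le\sqrt e$. The lemma gives $\theta\omega^\star\le\sqrt e\,m+\theta\sqrt e\,\varepsilon_n$, and we divide by $\theta$.

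It remains to bound $\varepsilon_n$. By convexity of the square, $(R+\gamma V(s'))^2\le\frac1{1-\gamma}+\gamma V(s')^2$. Since $\mathbb E[R+\gamma V(s')\mid s]=V(s)$,

$$\mathbb E[\delta(x_t)^2]\le\frac1{1-\gamma}+\gamma\,\mathbb E[V(s_{t+1})^2]-\mathbb E[V(s_t)^2].$$

Average over $t\ge n$ with the weights $(1-\gamma)\gamma^{t-n}$. The terms in $V$ telescope to a nonpositive number, so $\mathbb E[\delta(x_{T+n})^2]\le1/(1-\gamma)$. The Cauchy–Schwarz inequality gives

$$\varepsilon_n=\gamma^n\,\mathbb E|\delta(x_{T+n})|\le\frac{\gamma^n}{\sqrt{1-\gamma}}.$$

■

### A.5. The Coin Environment

The lower bounds use the following $(n+1)$-step instance, with parameters $b>0$, $q\in(0,1]$ and $\rho\in\mathbb R$. The first transition has reward $0$ and selects a branch.

- With probability $q$, the process visits states $1,\dots,n$ in order and is then absorbed with reward $0$. In state $t$ the policy draws a fair sign $\sigma_t$ and earns $\sigma_t\,b\,\gamma^{-t}/(1-\gamma)$. The next state does not depend on the sign.
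- With probability $1-q$, the process is absorbed in a state with reward $b\rho\sqrt n/\gamma$.

On the first branch $\bar G=bS_n$, where $S_n:=\sum_{t=1}^n\sigma_t$. On the second, $\bar G=b\rho\sqrt n$. The rewards lie in $[-1,1]$ provided that

$$b\le(1-\gamma)\gamma^n,\qquad b|\rho|\sqrt n\le\gamma.\tag{8}$$

Let $\sigma(x)$ be the sign on coin transitions and $0$ elsewhere. Since $\mathbb E[\sigma\mid s,s']=0$, every potential satisfies

$$\mathbb E_d\big[\sigma\,(R^\Phi-\bar J)\big]=\mathbb E_d[\sigma R]=qbn.\tag{9}$$

### A.6. Proof of Corollaries 4.1, 4.2 and 4.3

**Corollary 4.1.** Put $H:=1/(1-\gamma)$ and $B:=\log(e/r)\ge1$. For $n=\lceil H(B-1)\rceil$ we have $\gamma^n\le r$ and $n+1\le2HB$. Theorem 4.1 gives

$$\omega^\star\le\sqrt e\,(\sqrt2+1)\,r\sqrt{HB}\le4r\sqrt{HB}.$$

For the lower bound, use the coin environment with $q=1$, $\rho=0$, $n=\lceil HB/4\rceil$ and $b=r/(8\sqrt n)$. Since $\gamma\ge\frac12$, we have $\log(1/\gamma)\le2/H$, and hence $\gamma^n\ge\frac12e^{-B/2}\ge\sqrt r/4$. Since $r\le1/H$,

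$$b\le\frac r{4\sqrt H}\le\frac{\sqrt r}{4H}\le(1-\gamma)\gamma^n,$$

so (8) holds. Finally $m\le b\sqrt n\le r$, while (9) gives $\omega^\star\ge bn\ge r\sqrt{HB}/16$.

**Corollary 4.2.** Use the states $(t,X_t)$, absorbing with reward $0$ at time $n$. Take the rewards $b\,r_t/((1-\gamma)\gamma^t)$, with $b>0$ small enough that $|R|\le1$. Then $\bar G=bS$. For a potential $\Phi$, set $\phi_t:=(1-\gamma)\gamma^t\Phi(t,\cdot)/b$. We get

$$\frac{\mathrm{MAD}(R^\Phi)}b=\sum_{t<n}\mathbb E|r_t+\phi_{t+1}-\phi_t|+\mathbb E|\phi_n|.$$

Replacing $\phi_n$ by $0$ does not increase the right side. Theorem 4.1 with $\varepsilon_n=0$ gives the claim.

**Corollary 4.3.** By Proposition 3.1 and the choice of $(\hat\pi,\hat\Phi)$, every $\pi\in\Pi$ satisfies

$$\mathrm{MMAD}^\lambda(\bar G_{\hat\pi})\ge\bar J_\pi-\lambda\,\omega^\star_\pi-\zeta.$$

Now apply Theorem 4.1 to $\pi$. ■

### A.7. Proof of Theorem 5.1 (Gaussian Comparison)

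Take $f$ and $g$ from Lemma 4.1, and let $N$ be independent of $\tau$. Define

$$S:=\frac1{\sqrt n}\sum_{t<n}\big(f(x_t)-g(s_t)\big),\qquad U:=\frac1n\sum_{t<n}\big(f(x_t)^2-g(s_t)^2\big),\qquad W:=S+\sqrt{1-U}\,N.$$

The variable $W$ is well defined because $U\le1$.

**One frequency.** Fix $u\in\mathbb R$ and take $\theta=u/\sqrt n$. In this step the constants in $O(\cdot)$ depend only on $u$.

For real $y$, the function $\log(1+iy)-iy-y^2/2$ vanishes at $0$ and has derivative $-iy^2/(1+iy)$. Its modulus is therefore at most $|y|^3/3$. It follows that

$$L_n=\exp\big(iuS+u^2U/2+z\big),\qquad |z|\le\frac{2|u|^3}{3\sqrt n}.$$

On the other hand, $\mathbb E[e^{iuW}\mid\tau]=\exp(iuS-u^2(1-U)/2)$, which has modulus at most $1$. So, on every trajectory,

$$\big|\mathbb E[e^{iuW}\mid\tau]-e^{-u^2/2}L_n\big|\le e^{|z|}-1=O(n^{-1/2}).$$

We have $|L_n|\le e^{u^2/2}$ and $(1+\theta^2)^{(n+1)/2}\le e^{u^2}$. Lemma 4.1 thus gives $\mathbb E[L_n]=1$ and

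$$\mathbb E[L_nX]=\frac{iu\,\omega^\star}{\sqrt n}+O\Big(\frac{m+\varepsilon_n}{\sqrt n}\Big).$$

Since $\mathbb E[e^{iuN}]=e^{-u^2/2}$ and $\mathbb E[Ne^{iuN}]=iu\,e^{-u^2/2}$, the function $h(y)=e^{iuy}$ satisfies

$$\mathbb E[h(W)]=\mathbb E[h(N)]+O(n^{-1/2}),\qquad \mathbb E[h(W)X]=\frac{\omega^\star}{\sqrt n}\,\mathbb E[Nh(N)]+O\Big(\frac{m+\varepsilon_n}{\sqrt n}\Big).\tag{10}$$

By linearity, (10) holds for every trigonometric polynomial $h$, with constants depending only on $h$.

**The test function.** There is a real trigonometric polynomial $h$, depending only on $\alpha$ and $\kappa$, such that

$$0\le h\le1,\qquad \mathbb E[h(N)]=\alpha,\qquad -\mathbb E[Nh(N)]\ge(1-\kappa)I(\alpha).$$

To construct it, let $\chi$ be the indicator of the lower $\alpha$-tail of $N$. Then $\mathbb E[\chi(N)]=\alpha$ and $-\mathbb E[N\chi(N)]=I(\alpha)$. Extend $\chi$ periodically from $[-M,M)$ and take Fejér means. These have values in $[0,1]$. For large $M$, and then large degree, they are arbitrarily close to $\chi$ in $L^2$ of the Gaussian law. Mixing with a small weight of the constant $0$ or $1$ makes the mean exactly $\alpha$.

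**Conclusion.** By (10), $\mathbb E[h(W)]=\alpha+O(n^{-1/2})$. Mixing $h(W)$ with $0$ or $1$ in the same way gives a variable $h'\in[0,1]$ with mean $\alpha$ and $|h'-h(W)|=O(n^{-1/2})$ everywhere. By (2) and (10),

$$\sqrt n\,\ell_{\bar G}(\alpha)\ge-\sqrt n\,\mathbb E[h'X]\ge(1-\kappa)I(\alpha)\,\omega^\star-O(m+\varepsilon_n).$$

Finally, $m\le2\ell_{\bar G}(\alpha)/\min\{\alpha,1-\alpha\}$ by (3). ■

### A.8. Proof of Theorem 5.2 (Sharp Shaping Gap)

**Upper bound.** Consider a sequence of instances, integers $n_j\to\infty$ and numbers $r_j>0$ such that instance $j$ has $D(\bar G_j)\le r_j$ and $\varepsilon_{n_j}=O(r_j)$. Suppose that $\omega_j^\star/(r_j\sqrt{n_j})\to y\in[0,\infty]$ along a subsequence. Theorem 5.1, with $\kappa$ arbitrarily small, gives

$$\liminf_j\frac{\ell_{\bar G_j}(\alpha)}{r_j}\ge y\,I(\alpha)\qquad\text{for every }\alpha\in(0,1)$$

along that subsequence. By Fatou's lemma, $1\ge y\int I\,d\nu$ for every $\nu\in\mathcal N$. Hence $y\le1/D(N)$. Since $D^\star\le\Lambda\omega^\star$,

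$$\limsup_j\frac{D_j^\star}{r_j\sqrt{n_j}}\le\frac\Lambda{D(N)}.$$

For $\Psi$, apply this with $r_j\to0$ and $n_j=\lceil\log_{1/\gamma}(1/r_j)\rceil$, for which $\varepsilon_{n_j}\le r_j/\sqrt{1-\gamma}$. For $K_n$, apply it to $n_j$-step instances with $r_j=D(\bar G_j)$. Instances with $D(\bar G)=0$ can be ignored, because (3) gives $m=0$ and Theorem 4.1 then gives $D^\star=0$.

**Lower bound.** Fix $q\in(0,1)$ and $\rho\in\mathbb R$ in the coin environment. Put

$$\Gamma_n:=\sup_{\nu\in\mathcal N}\int\ell_{S_n/\sqrt n}(\alpha,\rho)\,\nu(d\alpha),\qquad \Gamma:=\sup_{\nu\in\mathcal N}\int\ell_N(\alpha,\rho)\,\nu(d\alpha)>0.$$

By the central limit theorem and the bounded second moments, $\mathbb E(S_n/\sqrt n-\rho)_\pm\to\mathbb E(N-\rho)_\pm$. As $\Lambda<\infty$, this gives $\Gamma_n\to\Gamma$. Using the threshold $b\rho\sqrt n$ in (2), at which the second branch contributes nothing, we obtain

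$$D(\bar G)\le qb\sqrt n\,\Gamma_n.\tag{11}$$

Similarly, $m\le2\,\mathbb E|\bar G-b\rho\sqrt n|\le2qb\sqrt n\,(1+|\rho|)$.

Now let $\alpha\in[q/2,1-q/2]$. Let $h_0$ equal $\frac12$ on the first branch and $(\alpha-q/2)/(1-q)$ on the second. Then $h:=h_0-\sigma(x_T)/2$ lies in $[0,1]$ and has mean $\alpha$. The variable $h_0$ is a function of $\tau$ with values in $[0,1]$. By (2) and (9), every potential satisfies

$$\ell_{R^\Phi}(\alpha)\ge-\mathbb E[h_0X]+\frac{qbn}2\ge\frac{qbn-m}2.$$

With $\Lambda_q:=\frac12\sup_\nu\nu([q/2,1-q/2])$, it follows that

$$D^\star\ge\Lambda_q\,qb\,\big(n-2\sqrt n\,(1+|\rho|)\big).\tag{12}$$

For $K_n$, take any $b$ satisfying (8). Then (11) and (12) give $\liminf K_{n+1}/\sqrt n\ge\Lambda_q/\Gamma$.

For $\Psi$, take $n=\lfloor\log_{1/\gamma}(1/r)\rfloor$ and $b=r/(q\sqrt n\,\Gamma_n)$. Since $r\le\gamma^n$, condition (8) holds for small $r$. Then $D(\bar G)\le r$ and $D^\star\ge(\Lambda_q/\Gamma-o(1))\,r\sqrt n$.

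As $q\to0$ we have $\Lambda_q\to\Lambda$, and the infimum of $\Gamma$ over $\rho$ is $D^+(N)$. This proves the lower bound.

**The constants.** For the Mean-MAD, $\Lambda=\lambda$ and $D(N)=\lambda\sqrt{2/\pi}$. For the CVaR, $\Lambda=1/(2\alpha)$ and $D(N)=I(\alpha)/\alpha$. ■

### A.9. Proof of Theorem 6.1 (Exactness with Memory)

The inequality $D(\bar G)\le D^{\mathrm{hist}}$ is proved as in A.1, since $\mathbb E[\tilde R_T\mid\tau]=\bar G$. When $|Z|\le1$, projecting $\rho$ onto $[-1,1]$ does not increase $\ell_Z(\alpha,\rho)$. We therefore restrict thresholds to this interval.

**Upper bound.** Fix $\rho\in[-1,1]$, and let $A_t:=(1-\gamma)\sum_{j<t}\gamma^jR(x_j)$. The intervals $[A_t-\gamma^t,A_t+\gamma^t]$ are nested and shrink to $\bar G$. Let $Y_t$ be the point of the $t$-th interval closest to $\rho$. Then $Y_0=\rho$, and $Y_t$ converges monotonically to $\bar G$ on each trajectory. Set

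$$\Phi_t:=\frac{Y_t-A_t-\gamma^t\rho}{(1-\gamma)\gamma^t}.$$

We have $\Phi_0=0$ and $|\Phi_t|\le2/(1-\gamma)$, and substitution gives

$$\tilde R_t=\rho+\frac{Y_{t+1}-Y_t}{(1-\gamma)\gamma^t}.$$

Thus $\tilde R_t-\rho$ never changes sign along a trajectory, and so $\mathbb E(\tilde R_T-\rho)_\pm=\mathbb E(\bar G-\rho)_\pm$. By (2),

$$D(\tilde R_T)\le\sup_{\nu\in\mathcal N}\int\ell_{\bar G}(\alpha,\rho)\,\nu(d\alpha).$$

Minimizing over $\rho$ gives $D^{\mathrm{hist}}\le D^+(\bar G)$. In particular, $D^{\mathrm{hist}}=D(\bar G)$ for single-threshold measures.

**Necessity.** Suppose that $D(Z)<D^+(Z)$ for some bounded $Z$. By positive homogeneity we may assume $|Z|\le1$.

Replace $\mathcal N$ by the convex hull of the nonzero restrictions of its members to compact subintervals of $(0,1)$. By monotone convergence and linearity, this changes neither $D$ nor $D^+$. Write $|\nu|$ for the mass of $\nu$, and $\bar\alpha_\nu$ for the mean of $\nu/|\nu|$. Since $\ell_Z(\alpha,\rho)$ is affine in $\alpha$,

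$$\int\ell_Z(\alpha,\rho)\,\nu(d\alpha)=|\nu|\,\ell_Z(\bar\alpha_\nu,\rho).$$

This expression is linear in $\nu$, and it is convex and continuous in $\rho$ on the compact interval $[-1,1]$. The minimax theorem gives $D^+(Z)=\sup_\nu|\nu|\,\ell_Z(\bar\alpha_\nu)$.

Choose $\nu$ with $|\nu|\,\ell_Z(\bar\alpha)>D(Z)$, where $\bar\alpha:=\bar\alpha_\nu$. Choose $n$ such that $\nu$ is supported in $[\gamma^n,1-\gamma^n]$. Consider the instance whose first $n$ transitions are deterministic, whose reward at time $n$ is $Z$, and whose other rewards are $0$. Its normalized return is $\bar G=(1-\gamma)\gamma^nZ$.

Let $h^\ast$ be a function of $Z$ attaining the maximum in (2) at level $\bar\alpha$. For $\alpha$ in the support of $\nu$, define

$$h_\alpha:=\begin{cases}h^\ast&\text{if }T\ge n,\\[2pt] \dfrac{\alpha-\gamma^n\bar\alpha}{1-\gamma^n}&\text{if }T<n.\end{cases}$$

Then $h_\alpha\in[0,1]$ and $\mathbb E[h_\alpha]=\alpha$. The average $\bar h$ of $h_\alpha$ under $\nu/|\nu|$ equals $h^\ast$ on $\{T\ge n\}$, and equals $\bar\alpha=\mathbb E[h^\ast]$ on $\{T<n\}$.

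For any history potential, $\tilde R_t$ is deterministic when $t<n$. Hence

$$\begin{aligned}D(\tilde R_T)&\ge|\nu|\,\mathbb E\big[\bar h\,(\bar J-\tilde R_T)\big]=|\nu|\,\mathbb E\big[h^\ast(\bar J-\tilde R_T)\big]\\&=|\nu|\,\mathbb E\big[h^\ast(\bar J-\bar G)\big]=(1-\gamma)\gamma^n\,|\nu|\,\ell_Z(\bar\alpha).\end{aligned}$$

The last quantity does not depend on the potential, and it exceeds $(1-\gamma)\gamma^nD(Z)=D(\bar G)$. Therefore $D^{\mathrm{hist}}>D(\bar G)$. ■
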